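# A SHORT PROOF OF THE COMPACT REPRESENTATIONS OF BFGS MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the compact BFGS representations of Byrd, Nocedal and Schnabel under their original assumptions: a symmetric positive definite starting matrix and correction pairs of positive curvature. We follow the value of the quadratic form through the updates. For the inverse matrix this gives a telescoping sum. For the direct matrix it gives a linear least squares problem whose augmented matrix is the middle matrix of the representation. We also give brief proofs of the direct symmetric rank-one and Broyden representations, for well defined updates and, in the rank-one case, a symmetric starting matrix.

*Key words:* Quasi-Newton method, BFGS update, compact representation, limited memory method, least squares.

*Abbreviated title:* A short proof of the compact BFGS representations.

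## 1. Introduction.

Limited memory methods for large optimization problems store a few pairs of vectors in place of a Hessian approximation (Nocedal (1980)). Byrd, Nocedal and Schnabel (1994), referred to below as BNS, showed that the matrix defined by these pairs has a closed form, a low rank correction of the starting matrix. Their formulae are now a standard tool in constrained and trust region methods. The proofs that we know, both of these formulae and of their extensions (DeGuchy, Erway and Marcia (2017), Brust (2024)), carry a matrix identity through an induction and invert a partitioned matrix along the way.

In this paper we prove the two BFGS representations, Theorems 2.2 and 2.3 of BNS, by adding up scalar relations. No partitioned matrix is inverted, the Sherman-Morrison-Woodbury formula is not used, and neither proof depends on the other. The argument also explains why triangular parts of a matrix of inner products appear in the formulae.

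Let us recall the updates. Given pairs $\{s_i,y_i\}_{i=0}^{k-1}$ of vectors in $\mathbf R^n$, write $d_i=s_i^Ty_i$. The inverse BFGS formula is

$$H_{i+1}=V_i^TH_iV_i+\frac{s_is_i^T}{d_i},\qquad V_i=I-\frac{y_is_i^T}{d_i},\tag{1.1}$$

and the direct formula is

$$B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}+\frac{y_iy_i^T}{d_i}.\tag{1.2}$$

Both preserve symmetry, and a symmetric matrix is determined by its quadratic form. It is therefore enough to compute $v^TH_kv$ and $v^TB_kv$ for an arbitrary vector $v$.

Section 2 does this and contains the whole proof. Section 3 compares it with earlier work. Sections 4 and 5 are independent complements on the symmetric rank-one (SR1) and Broyden updates.

*Notation.* The number of updates $k\ge1$ is fixed, and rows and columns of $k\times k$ matrices are numbered from $0$ to $k-1$. We write $h_i(v)=v^TH_iv$ and $b_i(v)=v^TB_iv$. No linear independence of the vectors is assumed, and $k$ may exceed $n$.

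## 2. Compact Representations of the BFGS Updates.

Collect the pairs in the matrices

$$S=[s_0,\dots,s_{k-1}],\qquad Y=[y_0,\dots,y_{k-1}].$$

Split $S^TY=L+R$, where $L$ is strictly lower triangular and $R$ is upper triangular, and let $D=\mathrm{diag}[d_0,\dots,d_{k-1}]$. We begin with the effect of one update on the quadratic form.

**Lemma 2.1** *Let $v\in\mathbf R^n$.*

*(a) If $d_i\neq0$ and the scalar $t$ satisfies $s_i^T(v-ty_i)=0$, then*

$$h_{i+1}(v)=h_i(v-ty_i)+d_it^2.\tag{2.1}$$

*(b) If $d_i>0$ and $B_i$ is symmetric positive definite, then for every scalar $t$*

$$b_{i+1}(v)\le b_i(v-ts_i)+(y_i^Tv)^2/d_i,\tag{2.2}$$

*with equality for exactly one $t$. Moreover $B_{i+1}$ is positive definite.*

**Proof.** (a) Here $t=s_i^Tv/d_i$, so $V_iv=v-ty_i$, and (2.1) is read off from (1.1).

(b) Since $s_i\ne0$, the number $\sigma=s_i^TB_is_i$ is positive. By (1.2), the right side of (2.2) exceeds the left side by $\sigma(t-s_i^TB_iv/\sigma)^2$, which vanishes for exactly one $t$. For that $t$, (2.2) expresses $b_{i+1}(v)$ as a sum of two nonnegative terms. They both vanish only if $v=ts_i$ and $td_i=0$, that is, only if $v=0$. □

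Each representation follows by adding $k$ instances of the lemma. We take the inverse matrix first. It needs less than the positive definiteness and positive curvature assumed in BNS.

**Theorem 2.2** *Suppose that $H_0$ is symmetric and that every $d_i$ is nonzero. Then the matrix generated by (1.1) is*

$$H_k=H_0+\begin{bmatrix}S&H_0Y\end{bmatrix}\begin{bmatrix}R^{-T}(D+Y^TH_0Y)R^{-1}&-R^{-T}\\-R^{-1}&0\end{bmatrix}\begin{bmatrix}S^T\\Y^TH_0\end{bmatrix}.\tag{2.3}$$

**Proof.** The triangular matrix $R$ has diagonal entries $d_i\ne0$. Given $v$, set $a=R^{-1}S^Tv$ and $v_i=v-\sum_{j\ge i}a_jy_j$, so that $v_k=v$ and $v_0=v-Ya$. Row $i$ of $Ra=S^Tv$ says that $s_i^Tv_i=0$. As $v_i=v_{i+1}-a_iy_i$, (2.1) gives

$$h_{i+1}(v_{i+1})=h_i(v_i)+d_ia_i^2 .$$

Adding over $i$,

$$\begin{aligned}v^TH_kv&=(v-Ya)^TH_0(v-Ya)+a^TDa\\&=v^TH_0v+a^T(D+Y^TH_0Y)a-2a^TY^TH_0v.\end{aligned}$$

Since $a=R^{-1}S^Tv$, this is the quadratic form of the symmetric matrix on the right of (2.3). □

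For the direct matrix, the coefficients $a_i$ are found by minimization.

**Theorem 2.3** *Suppose that $B_0$ is symmetric positive definite and that every $d_i$ is positive. Put*

$$W=\begin{bmatrix}B_0S&Y\end{bmatrix},\qquad K=\begin{bmatrix}S^TB_0S&L\\L^T&-D\end{bmatrix}.$$

*Then $K$ is nonsingular, and the matrix generated by (1.2) is*

$$B_k=B_0-WK^{-1}W^T.\tag{2.4}$$

**Proof.** By Lemma 2.1(b), all the $B_i$ are well defined and positive definite. Fix $v$. For any $a\in\mathbf R^k$ set $v_i=v-\sum_{j\ge i}a_js_j$, so that $v_k=v$ and $v_0=v-Sa$. By (2.2),

$$b_{i+1}(v_{i+1})\le b_i(v_i)+(y_i^Tv_{i+1})^2/d_i ,$$

and once $a_{k-1},\dots,a_{i+1}$ are chosen, equality holds for exactly one $a_i$. The number $y_i^Tv_{i+1}=y_i^Tv-\sum_{j>i}(s_j^Ty_i)a_j$ is entry $i$ of $Y^Tv-L^Ta$. Adding over $i$ therefore gives

$$v^TB_kv\le\phi(a):=(v-Sa)^TB_0(v-Sa)+(Y^Tv-L^Ta)^TD^{-1}(Y^Tv-L^Ta),\tag{2.5}$$

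with equality for exactly one $a$.

Thus the convex quadratic $\phi$ has exactly one stationary point, and its value there is $v^TB_kv$. With $c=D^{-1}(L^Ta-Y^Tv)$, the condition $\nabla\phi(a)=0$ and the definition of $c$ read

$$S^TB_0(v-Sa)=Lc,\qquad Dc=L^Ta-Y^Tv,\qquad\text{that is,}\qquad K\begin{bmatrix}a\\c\end{bmatrix}=W^Tv.\tag{2.6}$$

This square system has exactly one solution, so $K$ is nonsingular. At the solution, (2.6) gives

$$\begin{aligned}v^TB_kv&=(v-Sa)^TB_0(v-Sa)+c^TDc\\&=v^TB_0(v-Sa)-a^TLc+c^T(L^Ta-Y^Tv)\\&=v^TB_0v-v^TW\begin{bmatrix}a\\c\end{bmatrix}\;=\;v^T(B_0-WK^{-1}W^T)v.\end{aligned}$$

Both sides of (2.4) are symmetric, so they are equal. □

In practice, systems with $K$ are solved through the Cholesky factorization of a $k\times k$ matrix. Its existence is Theorem 2.4 of BNS, and it now needs no separate calculation.

**Corollary 2.4** *Under the assumptions of Theorem 2.3, $S^TB_0S+LD^{-1}L^T$ is positive definite.*

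**Proof.** This matrix is half the Hessian of $\phi$, a quadratic with a unique minimizer. □

The limited memory formulae are included in these results: take the $m$ stored pairs as the list of pairs, and the current basic matrix as $H_0$ or $B_0$.

## 3. Relation to Earlier Proofs.

BNS reach (2.3) by two inductions. The first uses the partitioned inverse of $R$ to evaluate $V_0\cdots V_{k-1}$, and the second collects the terms arising from $s_is_i^T/d_i$. To obtain (2.4) they invert the middle matrix of (2.3) and apply the Sherman-Morrison-Woodbury formula. Corollary 2.4 then takes a further argument.

Later proofs treat wider families of updates. DeGuchy, Erway and Marcia (2017) cover the Broyden class, which contains (1.2), and Brust (2024) covers a rank-two family that contains (1.1). Both enlarge the middle matrix at each step and identify its inverse block by block. Our argument replaces these calculations in the BFGS case, and we make no claim about the wider families.

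The ingredients of Section 2 have precedents. In the proof of Theorem 2.2, the $v_i$ and $a_i$ are the quantities in the first loop of the recursion of Nocedal (1980). Gilbert and Nocedal (1993) derive that recursion by differentiating $\frac12v^TH_kv$. The closest observation is in Section 4.1 of BNS, which notes, after (2.3) has been proved, that the first loop computes $R^{-1}S^Tv$ and $v-YR^{-1}S^Tv$. We have taken this observation as the starting point. Working with the quadratic form then makes the second loop unnecessary.

Lemma 2.1(b) is the standard description of a Schur complement as a partial minimum (Boyd and Vandenberghe (2004), Appendix A.5.5). Curtis, Robinson and Zhou (2017, Appendix B) give the corresponding picture of a BFGS step as a projection followed by a correction. Chaining partial minima is the usual device of dynamic programming, and passing to (2.6) is the augmented system method for least squares (Björck (1996)).

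What we have not found in the literature is the identity

$$v^TB_kv=\min_{a\in\mathbf R^k}\left\|\begin{bmatrix}B_0^{1/2}S\\D^{-1/2}L^T\end{bmatrix}a-\begin{bmatrix}B_0^{1/2}\\D^{-1/2}Y^T\end{bmatrix}v\right\|_2^2,\tag{3.1}$$

which restates (2.5), or its use to prove (2.4). It accounts for each part of the representation. The matrix $K$ is the augmented matrix of (3.1), and the matrix of Corollary 2.4 is its normal matrix. The strictly triangular $L$ appears because $y_i$ is multiplied by $v_{i+1}$, which involves only the steps $s_j$ with $j>i$.

## 4. The SR1 Representation.

For rank-one updates, the secant equations themselves form a triangular system for the corrections. The same device underlies compact forms of products of elementary matrices; see Walker (1988) and, for a recent instance, Qian et al. (2026, Lemma A.1). The SR1 update is

$$B_{i+1}=B_i+r_ir_i^T/\delta_i,\qquad r_i=y_i-B_is_i,\qquad\delta_i=r_i^Ts_i.\tag{4.1}$$

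The following result is Theorem 5.1 of BNS.

**Theorem 4.1** *Suppose that $B_0$ is symmetric and that every $\delta_i$ in (4.1) is nonzero. Put $Q=Y-B_0S$ and $M=D+L+L^T-S^TB_0S$. Then $M$ is nonsingular and $B_k=B_0+QM^{-1}Q^T$.*

**Proof.** Let $P=[r_0,\dots,r_{k-1}]$ and $\Delta=\mathrm{diag}[\delta_0,\dots,\delta_{k-1}]$. Let $T$ be the upper triangular part of $P^TS$, which has diagonal $\Delta$ and is therefore nonsingular. The secant equation $B_{j+1}s_j=y_j$ reads

$$y_j-B_0s_j=\sum_{i\le j}r_iT_{ij}/\delta_i ,$$

so $Q=P\Delta^{-1}T$. Its inner product with $s_l$, for $l\ge j$, gives $M_{lj}=\sum_{i\le j}T_{il}T_{ij}/\delta_i$. By symmetry $M=T^T\Delta^{-1}T$. Hence $M$ is nonsingular and $QM^{-1}Q^T=P\Delta^{-1}P^T=B_k-B_0$. □

The factorization of $M$ makes explicit the link between its principal minors and the SR1 denominators, which BNS point out at the end of their Section 5.

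## 5. The Broyden Representation.

Broyden's update of a Jacobian approximation is

$$A_{i+1}=A_i+p_is_i^T,\qquad p_i=(y_i-A_is_i)/s_i^Ts_i .\tag{5.1}$$

The same device gives Theorem 6.1 of BNS.

**Theorem 5.1** *Suppose that every $s_i$ is nonzero, and let $N$ be the upper triangular part of $S^TS$, diagonal included. Then for any $A_0$, the matrix generated by (5.1) is $A_k=A_0+(Y-A_0S)N^{-1}S^T$.*

**Proof.** With $P=[p_0,\dots,p_{k-1}]$ we have $A_k=A_0+PS^T$. The secant equation $A_{j+1}s_j=y_j$ reads $y_j-A_0s_j=\sum_{i\le j}p_i\,s_i^Ts_j$, so $Y-A_0S=PN$. Since $N$ has a positive diagonal, $P=(Y-A_0S)N^{-1}$. □

BNS obtain the inverse Broyden representation from this one by a single application of the Sherman-Morrison-Woodbury formula, and we have no simplification of that step.
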